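\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\bar{\sigma}}

\title{LSTM Neural Networks: a Scalar Proof of a Sufficient Condition for Input to State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this note is to give a simpler proof of a theorem of Bonassi, Terzi, Farina and Scattolini: a single-layer Long Short Term Memory (LSTM) network with inputs in $[-1,1]^{n_u}$ is Input-to-State Stable (ISS) if its weights satisfy two explicit inequalities.
One of the two state vectors of the network is dominated by the other, and can be eliminated from the estimates.
What remains is one scalar inequality, solved by a geometric series, so that neither Lyapunov theory nor matrix stability criteria are needed.
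The proof covers every initial state and gives explicit constants.
It also works in any $p$-norm, under a single inequality on the weights.
\end{abstract}

\noindent\textbf{Keywords:} LSTM, Input to State Stability, Recurrent Neural Networks.

\section{Introduction}\label{sec:intro}
Recurrent neural networks are by now a common model class in system identification and model-based control \citep{bonassi2022}.
Long Short Term Memory (LSTM) networks \citep{hochreiter1997} are among the most widely used, since their gates ease the learning of long-term dependencies.

When such a network models a stable plant, one wishes to certify from its weights that the model is stable as well.
Conditions for global asymptotic stability and for contractivity have been given in \citep{deka2019} and \citep{miller2019}, respectively.
A sufficient condition for Input-to-State Stability (ISS) under bounded inputs has been established by \citet{bonassi2020}, and is the subject of this note.

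The proofs of ISS for LSTMs that we know of track both state vectors of the network, $x$ and $\xi$, and follow one of two routes.
In \citep{bonassi2020}, a dissipation inequality is derived for $|x|_1+|\xi|_1$, and the ISS-Lyapunov theorem of \citet{jiang2001} is then invoked.
In \citep{terzi2021}, the pair $(|x|_2,|\xi|_2)$ is compared with a second-order linear system.
ISS is deduced from the Schur stability of that system, which is in turn checked by Jury's criterion.
The second route has been adapted to the $\infty$-norm in \citep{decarli2025}, and refined on smaller invariant sets in \citep{yoshihara2025}.
In all these works, the estimates are derived for $\xi$ in the unit cube.

The purpose of this note is to show that it is enough to track $x$.
The current value of $\xi$ was computed from the current value of $x$ at the preceding step, and is therefore bounded by a multiple of it.
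Inserting this bound in the update of $x$ gives, after two steps,
\[
|x(k+1)|_1\le\lambda\,|x(k)|_1+w,
\]
where $w$ measures the input and the bias, and where $\lambda<1$ under the condition of \citet{bonassi2020}.
Their theorem follows by iteration, for all initial states, with no appeal to any stability result.

The contribution is this shorter argument, and its ingredients are known.
The bounds on the gates and the one-step norm estimates come from \citep{bonassi2020,terzi2021}, and are proved again here.
The 2-norm version of $\lambda$ appears in \citep[Proposition~1]{terzi2021}.
Iterating a scalar inequality is the usual method for gated networks with a single state vector \citep{bonassi2021,decarli2026a,decarli2026b}, and the first of these works also treats an initial transient separately.

\medskip\noindent
\textbf{Notation}: The $p$-norm of a vector $v$ is written $|v|_p$, and $|A|_p$ is the induced norm of a matrix $A$.
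In particular, $|A|_\infty$ is the largest absolute row sum of $A$.
For a sequence $\mathbf{u}=u(0),u(1),\ldots$ we set $\|\mathbf{u}\|_\infty=\sup_k|u(k)|_2$.
The superscript $+$ marks the value at the next time step, and $\circ$ is the entrywise product.
The activation functions $\sigma_g(t)=1/(1+e^{-t})$ and $\sigma_c(t)=\tanh(t)$ act entrywise.
The former is increasing, with $\sigma_g(0)=1/2$, and for all $t\in\mathbb{R}$
\begin{equation}\label{eq:act}
0<\sigma_g(t)<1,\qquad |\sigma_c(t)|\le\min\{1,|t|\}.
\end{equation}

\section{LSTM networks}\label{sec:model}
\subsection{LSTM state space form}
As in \citep{bonassi2020}, the state $\chi=[\,x^T\ \ \xi^T\,]^T\in\mathbb{R}^{2n_x}$ of a single-layer LSTM evolves according to
\begin{subequations}\label{eq:lstm}
\begin{align}
x^+&=\sigma_g(W_fu+U_f\xi+b_f)\circ x+\sigma_g(W_iu+U_i\xi+b_i)\circ\sigma_c(W_cu+U_c\xi+b_c),\label{eq:x}\\
\xi^+&=\sigma_g(W_ou+U_o\xi+b_o)\circ\sigma_c(x^+),\label{eq:xi}
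\end{align}
\end{subequations}
where $W_j\in\mathbb{R}^{n_x\times n_u}$, $U_j\in\mathbb{R}^{n_x\times n_x}$, $b_j\in\mathbb{R}^{n_x}$, and the input takes values in $\mathcal{U}=[-1,1]^{n_u}$.
The bias $b_c$ is regarded as a second, constant input.
The output of the network is an affine function of $\xi$, and plays no role in what follows.

For $j\in\{f,i,o\}$, the vector $\sigma_g(W_ju+U_j\xi+b_j)$ is called gate $j$.
We associate with it the constant
\begin{equation}\label{eq:bars}
\bs_j=\sigma_g\big(\,\big|[\,W_j\ \ U_j\ \ b_j\,]\big|_\infty\big)\in[1/2,1).
\end{equation}

\subsection{Stability analysis}
The following notion of stability is the one adopted in \citep{bonassi2020}.

\begin{definition}[ISS, \citealp{jiang2001}]\label{def:iss}
Network \eqref{eq:lstm} is ISS with respect to $u\in\mathcal{U}$ and $b_c$ if, for some $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal{K}_\infty$, the bound
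\begin{equation}\label{eq:iss}
|\chi(k)|_2\le\beta(|\chi_0|_2,k)+\gamma_u(\|\mathbf{u}\|_\infty)+\gamma_b(|b_c|_2)
\end{equation}
holds for all $k\ge0$, all initial states $\chi_0\in\mathbb{R}^{2n_x}$, all $b_c\in\mathbb{R}^{n_x}$, and all sequences $\mathbf{u}$ with values in $\mathcal{U}$.
\end{definition}

The main theorem of \citet{bonassi2020} can now be stated, supplemented with an explicit estimate.
Its proof is given in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:iss}
Assume that
\begin{equation}\label{eq:cond}
(1+\bs_o)\,\bs_f<1,\qquad (1+\bs_o)\,\bs_i\,|U_c|_1<1.
\end{equation}
Then network \eqref{eq:lstm} is ISS with respect to $u\in\mathcal{U}$ and $b_c$.
More precisely, $\lambda=\bs_f+\bs_o\bs_i|U_c|_1$ is smaller than $1$, and every trajectory with inputs in $\mathcal{U}$ satisfies, for all $k\ge0$,
\begin{equation}\label{eq:bound}
|\chi(k)|_1\le32\,\lambda^k\,|\chi_0|_1+\frac{8w}{1-\lambda},\qquad\text{where } w=\sup_{h\ge0}|W_cu(h)+b_c|_1 .
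\end{equation}
\end{theorem}

\begin{remark}\label{rem:p}
Condition \eqref{eq:cond} enters the proof only through $\lambda<1$.
Moreover, only two special properties of the 1-norm are used: it is monotone in the moduli of the entries, and $\max\{|x|,|\xi|\}\le|\chi|\le|x|+|\xi|$.
Both are shared by all $p$-norms.
Hence the same proof shows that \eqref{eq:lstm} is ISS with respect to $u\in\mathcal{U}$ and $b_c$ whenever
\begin{equation}\label{eq:condp}
\lambda_p=\bs_f+\bs_o\,\bs_i\,|U_c|_p<1\qquad\text{for some }p\in[1,\infty],
\end{equation}
and that \eqref{eq:bound} then holds in the $p$-norm, with $\lambda_p$ in place of $\lambda$.
For inputs in $\mathcal{U}$, the case $p=2$ is the condition of \citet{terzi2021}.
Since $\bs_o<1$, the case $p=\infty$ contains the condition $\bs_f+\bs_i|U_c|_\infty<1$ of \citet{decarli2025}.
\end{remark}

\begin{remark}
The comparison matrix of \citet{terzi2021} factors as $[\,1\ \ \bs_o\,]^T\,[\,\bs_f\ \ \bs_i|U_c|_2\,]$.
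It thus has rank one, and its nonzero eigenvalue is $\lambda_2$.
This explains why a scalar inequality reaches the same stability condition as the second-order system.
\end{remark}

\section{Illustrative examples}\label{sec:examples}
Two examples, on which the proof does not depend, clarify its scope.
In both of them $u=0$, and all the weights and biases that are not specified are zero.

The first shows that the threshold $1$ in \eqref{eq:condp} cannot be raised.
Let $n_x=1$ and $U_c=m\ge0$, so that $\lambda_p=1/2+m/4$.
Condition \eqref{eq:cond} reads $m<4/3$, while \eqref{eq:condp} reads $m<2$.
The equilibria are given by $\xi=\frac12\tanh x$ and $x=\tanh(\frac m2\tanh x)$.
For every $m>2$, the right-hand side of the last equation is bounded and has slope larger than $1$ at the origin.
A nonzero equilibrium therefore exists, which rules out \eqref{eq:iss}.

The second shows that the Lyapunov argument of \citet{bonassi2020} also needs a separate initial step, once $\xi(0)$ is allowed outside the unit cube.
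Let $n_x=30$, and let every entry in the first column of $U_f$ be $\ln(3/2)$.
Then $\bs_f=3/5$ and $\bs_o=1/2$, so that \eqref{eq:cond} holds.
Take $x(0)=[\,1\ \cdots\ 1\,]^T$ and $\xi(0)=[\,6\ \ 0\ \cdots\ 0\,]^T$.
The entries of $x(1)$ equal $729/793>0.9$, and those of $\xi(1)$ exceed $\frac12\tanh(0.9)>0.35$.
Hence $|\chi(1)|_1>37.5>36=|\chi_0|_1$, that is, the function $|x|_1+|\xi|_1$ increases at the first step although $u$ and $b_c$ vanish.

\section{Conclusions}
In this note, the ISS condition of \citet{bonassi2020} for single-layer LSTMs with normalized inputs has been derived from a scalar inequality for $|x|_1$.
The argument applies to all initial states and provides an explicit exponential estimate.
Read in other $p$-norms, it also yields the single-layer ISS conditions of \citet{terzi2021} and \citet{decarli2025} for such inputs.

\appendix
\section{Proof of Theorem \ref{thm:iss}}\label{app:proof}
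Write $|\cdot|$ for $|\cdot|_1$.
By \eqref{eq:cond}, $\lambda<\frac{1}{1+\bs_o}+\frac{\bs_o}{1+\bs_o}=1$.

At any time $k\ge1$, the entries of $u$ and, by \eqref{eq:xi}, those of $\xi$ lie in $[-1,1]$.
Each entry of $W_ju+U_j\xi+b_j$ is then at most an absolute row sum of $[\,W_j\ U_j\ b_j\,]$, so the entries of gate $j$ lie in $(0,\bs_j]$.
Now let $k\ge2$, and recall that $|\sigma_c(t)|\le|t|$.
Equation \eqref{eq:xi} at time $k-1$ gives $|\xi(k)|\le\bs_o|x(k)|$, and therefore \eqref{eq:x} at time $k$ gives
\begin{equation}\label{eq:rec}
|x(k+1)|\le\bs_f\,|x(k)|+\bs_i\,|U_c|\,|\xi(k)|+w\le\lambda\,|x(k)|+w .
\end{equation}

For the first two steps, bound the gates by $1$ instead.
The same computation gives $|\xi(k)|\le|x(k)|$ for all $k\ge1$, and
\begin{equation}\label{eq:start}
|x(1)|\le(1+|U_c|)\,|\chi_0|+w,\qquad |x(2)|\le(1+|U_c|)\,|x(1)|+w .
\end{equation}
Here $1+|U_c|\le4\lambda$, because every $\bs_j$ is at least $1/2$.

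Chaining \eqref{eq:start} and \eqref{eq:rec}, one obtains for all $k\ge1$
\[
\tfrac12\,|\chi(k)|\le|x(k)|\le16\,\lambda^k|\chi_0|+4w\,(1+\lambda+\dots+\lambda^{k-1}).
\]
This proves \eqref{eq:bound}, the case $k=0$ being trivial.
Since $w\le|W_c|\sup_h|u(h)|+|b_c|$, the equivalence of norms turns \eqref{eq:bound} into \eqref{eq:iss} with $\beta(s,k)=c\,\lambda^ks$ and $\gamma_u(s)=\gamma_b(s)=c\,s$, where $c>0$ depends only on $\lambda$, $W_c$ and the dimensions.
\hfill$\blacksquare$

\end{document}
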